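# Discovering All Maximal Frequent Sets in an Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

The maximal frequent sets of a relation can be found with a number of queries polynomial in the size of the border, that is, the number of maximal frequent and minimal infrequent sets. When the relation does not fit in memory, however, the main cost is the number of passes over it. We determine this number, up to a constant factor, for algorithms whose memory depends polynomially on the border.

For a relation with $N$ rows, $n$ attributes, and a border of size $m$, we give a randomized algorithm that finds all maximal frequent sets exactly in $O(p)$ passes with memory $N^{1/p}\,\mathrm{poly}(n,m,\log N)$, for every $p$. Nothing is assumed about the threshold, the size of the frequent sets, or the order of the rows. We prove that $p$ passes require memory $\Omega(N^{1/p}/p^3)$, even when $n$ and $m$ are $O(\log N)$.

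We also show that no algorithm restricted to Is-interesting queries has such a guarantee. The bounds on passes and memory extend to every pattern language that is a lattice, and they provably fail for sequential patterns.

Additional Key Words and Phrases: Data mining, maximal frequent sets, borders, database passes, streaming algorithms

## 1. INTRODUCTION

Frequent sets are usually mined from relations that are too large for main memory. The data are read from beginning to end several times, and a good algorithm should make few such passes and keep little in memory.

The standard methods meet at most one of these requirements in the worst case. The level-wise algorithm [Agrawal and Srikant 1994] makes one pass for each size of set, and it handles all frequent sets, which can be exponentially more numerous than the maximal ones. Sampling [Toivonen 1996] and partitioning [Savasere et al. 1995] typically need two passes. They do so by mining a different instance, whose solution can be exponentially larger than the one sought.

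The Dualize and Advance algorithm of Gunopulos et al. [2003] avoids these explosions: its number of queries is polynomial in the number of attributes and the size of the border. But the queries are adaptive, and when they are evaluated against a file the algorithm needs at least one pass for every maximal set. Its authors leave open how to reduce the number of passes. They also ask whether access to a real database, beyond asking if a set is interesting, gives any computational advantage.

We answer both questions. Let the relation have $N$ rows and $n$ attributes, and let $m$ be the size of the border. Our main result is that $O(p)$ passes and memory $N^{1/p}\,\mathrm{poly}(n,m,\log N)$ suffice, and that this is optimal up to the constant in $O(p)$. Thus the number of passes need not depend on the number of attributes, the length of the patterns, or the number of patterns. In particular:

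- with memory $N^{\varepsilon}\,\mathrm{poly}(n,m,\log N)$, the problem takes $\Theta(1/\varepsilon)$ passes;
- with memory $\mathrm{poly}(n,m,\log N)$, it takes $\Theta(\log N/\log\log N)$ passes.

In contrast, an algorithm that only asks polynomially many Is-interesting queries needs $\Omega(n/\log n)$ passes.

The algorithm works downwards in the lattice. It maintains *containers*: sets that fall short of the threshold by a bounded number of rows, and that together come to include all frequent sets. A sample of the rows lets us replace a container by smaller ones that fall short by much less. Three ideas make this work. First, two containers whose intersection is infrequent can be merged at an additive cost, and this ties the number of containers to the true border at every scale. Second, a set can be extended to a maximal one from the lexicographically largest rows of a sample, so a single pass suffices for the extension. Third, all scales can be processed at once, because each pair of passes either discards most of the rows that matter to a container or hands them to a finer scale.

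Section 2 defines the model and states the main theorem. Section 3 proves the lower bounds. Section 4 develops the facts about containers and samples that we need, and Section 5 gives the algorithm and its analysis. Section 6 treats lattices and sequences. Earlier work is discussed in Section 7 and open problems in Section 8.

## 2. MINING BY SCANNING

Let $R$ be an ordered set of $n\ge1$ attributes. A *relation* is a list of $N\ge2$ rows, each a subset of $R$. Fix an integer threshold $t$ with $1\le t\le N$. The *deficit* of $X\subseteq R$ is
$$\delta(X)=t-(\text{number of rows that contain }X),$$
and $X$ is *frequent* if $\delta(X)\le0$. The empty set is frequent. We write $MTh$ for the family of maximal frequent sets and $Bd^-$ for the family of minimal infrequent sets. Together they form the *border* [Mannila and Toivonen 1997], of size $m=|MTh|+|Bd^-|$. A family *covers* $X$ if one of its members contains $X$. We write $\log$ for the binary logarithm.

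A *scanning algorithm* is given $n$, $N$, and $t$, but not $m$. In each pass it reads the rows in a fixed order over which it has no control. It may use randomness, all of its storage counts as memory, and it writes its output after the last pass.

*Problem* 1. Compute $MTh$ by a scanning algorithm, with as few passes and as little memory as possible.

We use one subroutine. The minimal subsets of a set $Y$ that are not covered by a family $\mathcal G$ are the minimal transversals of the hypergraph $\{Y\setminus V\mid V\in\mathcal G\}$. Let $\tau(s)$ bound the time needed to list the first $i$ of them, or all if there are fewer, when $n+|\mathcal G|+i\le s$. Fredman and Khachiyan [1996] give $\tau(s)=s^{O(\log s)}$. The duality test of Elbassioni et al. [2026] gives $\tau(s)=s^{O(\sqrt{\log s/\log\log s})}$. Both run in polynomial space.

THEOREM 2. *There is a randomized scanning algorithm that, given an integer $p\ge1$, makes $O(p)$ passes and always outputs $MTh$ and $Bd^-$. With probability at least $1-1/N$, it uses at most $N^{1/p}s$ bits of memory and runs in time $N^{1+1/p}s+s\,\tau(s)$, where $s=\mathrm{poly}(n,m,\log N)$.*

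## 3. HARDNESS RESULTS ON PASSES AND MEMORY

The lower bounds hold for randomized algorithms that are correct with probability at least $2/3$, with no limit on running time.

They share a construction. Divide $R$ into blocks $B_1,\dots,B_h$, each made of $\ell$ disjoint pairs, so that $n=2h\ell$. Put $q=2^\ell$. A *code* in $B_j$ consists of one attribute from each pair of $B_j$, and we number the codes $c_j(1),\dots,c_j(q)$. A *path* is a set $P=P_1\cup\dots\cup P_h$ in which each $P_j$ is a code in $B_j$. Subscripts such as those in $P_{<j}$ and $B_{>j}$ denote unions. Define
$$\mathcal A(P)=\{A_{j,x}\mid 1\le j\le h,\ x\in P_j\},\qquad A_{j,x}=P_{<j}\cup(B_j\setminus\{x\})\cup B_{>j}.$$

LEMMA 3. *The family $\mathcal A(P)$ does not cover $P$. If $X\ne P$ and $j$ is least with $X\cap B_j\ne P_j$, then $\mathcal A(P)$ covers $X$ if and only if $P_j\not\subseteq X$. If the frequent sets are those covered by $\mathcal A(P)$, or those covered by $\mathcal A(P)\cup\{P\}$, then $m\le n+2$.*

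PROOF. Each $A_{j,x}$ omits $x\in P$. If $x\in P_j\setminus X$, then $X\subseteq A_{j,x}$. If $P_j\subseteq X$, then $X$ contains $P_{\le j}\cup\{y\}$ for some $y\in B_j\setminus P_j$. This set is not covered, since $A_{i,x}$ omits its element $x$ when $i\le j$, and omits $y$ when $i>j$. Nor is it contained in $P$. So each member of $Bd^-$ is $P$ or one of these $h\ell$ sets, and $|MTh|\le h\ell+1$. □

### 3.1 Is-interesting Queries

An Is-interesting query asks whether a given set is frequent. A pass answers one *round*, that is, a batch of queries fixed beforehand.

THEOREM 4. *Let $\ell=\lceil\log(2Q+2)\rceil$ and $n=2h\ell$. An algorithm that computes $MTh$ from at most $Q$ Is-interesting queries needs at least $h$ rounds. This holds for every $N\ge n$, on relations with $m\le n+2$.*

PROOF. Choose a path $P$ uniformly at random. Take the members of $\mathcal A(P)$ as rows, pad with empty rows, and let $t=1$. Fix the random choices of an algorithm with at most $h-1$ rounds.

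Call a query $X$ of round $i$ *lucky* if $X\cap B_j=P_j$ for all $j\le i$. By Lemma 3, the answer to any other query of that round depends only on $P_1,\dots,P_i$. Consider a modified run, also limited to $Q$ queries and $h-1$ rounds, in which lucky queries are answered "no". Its queries in round $i$ depend only on $P_{<i}$, so each is lucky with probability at most $1/q$. Hence it differs from the true run with probability at most $Q/q$.

The output of the modified run does not depend on $P_h$. But $MTh$ determines $P$, which is the only infrequent path. So the true run is correct with probability at most $(Q+1)/q\le1/2$. □

For example, let $N=n^{\log n}$ and $m\le n+2$, so that the relation does not fit in memory polynomial in $n$. With such memory Theorem 2 gives $O(\log n)$ passes, whereas polynomially many queries need $\Omega(n/\log n)$.

### 3.2 Arbitrary Scanning Algorithms

In *tree pointer jumping*, each inner vertex of a complete $q$-ary tree with $p+1$ layers points to one of its children, and each leaf holds a bit. Each layer belongs to a different player. In a round the players broadcast one message each, in order from the leaves to the root. The last message must be the bit reached by following the pointers from the root. A $p$-round protocol with error at most $1/3$ needs $\Omega(q/p^2)$ bits in some round [Chakrabarti et al. 2008]; see Chakrabarti and Wirth [2016, Theorem 3.2] for this formulation.

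THEOREM 5. *Let $N\ge2^{p+2}$ and $1\le t\le N/2$. A $p$-pass algorithm for Problem 1 needs $\Omega(N^{1/p}/p^3)$ bits of memory, even on relations with $n\le2\log N$ and $m\le n+2$.*

PROOF. Let $h=p$ and $\ell=\lfloor\log(N/4)/p\rfloor$, so that $q\ge N^{1/p}/8$. Name the vertices of the tree by sequences over $\{1,\dots,q\}$. An inner vertex $(v_1,\dots,v_{j-1})$ that points to its child $v_j$ contributes the $\ell$ rows
$$c_1(v_1)\cup\dots\cup c_{j-1}(v_{j-1})\cup(B_j\setminus\{x\})\cup B_{>j},\qquad x\in c_j(v_j).$$
A leaf $(v_1,\dots,v_p)$ contributes $c_1(v_1)\cup\dots\cup c_p(v_p)$ if its bit is 1, and the empty row otherwise. These are at most $2q^p\le N/2$ rows. Add $t-1$ copies of $R$ and pad with empty rows. A set is then frequent if and only if it lies in a row contributed by the tree.

Let $P$ be the path that encodes the leaf reached from the root. The inner vertices on the way to this leaf contribute $\mathcal A(P)$. Consider a row of a vertex off the way. In the first block where it differs from $P$, it consists of a different code, so $\mathcal A(P)$ covers it by Lemma 3. Hence $m\le n+2$, and the required bit is 1 if and only if all paths are frequent.

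Order the rows by layers, leaves first. An algorithm with $s$ bits of memory gives a $p$-round protocol in which each player broadcasts the memory contents. So $(p+1)s=\Omega(q/p^2)$. □

The negative border cannot be left out of the memory bound, even though it is not part of the output of Problem 1.

THEOREM 6. *For $\ell\ge2$, a $p$-pass algorithm for Problem 1 needs $\Omega(2^\ell/p)$ bits of memory on relations with $n=2\ell$, $|MTh|\le\ell+1$, $m=2^\ell+\ell$, and $N=2m$.*

PROOF. Two players hold subsets of $\{1,\dots,q\}$ with at most one common element. Deciding whether there is one takes $\Omega(q)$ bits of communication [Kalyanasundaram and Schnitger 1992; Razborov 1992].

Let $h=1$ and $t=2$. Take two copies of the complement of each pair as rows. For every $v$, each player adds the row $c_1(v)$ if $v$ is in that player's set, and the empty row otherwise. A set that misses a pair is frequent. Any other set is frequent only if it is the code of the common element. So $|MTh|\le\ell+1$, the family $Bd^-$ consists of the infrequent codes, and $MTh$ reveals the answer. Simulating $p$ passes takes $2p-1$ messages. □

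## 4. CONTAINERS AND SAMPLES

A sample cannot distinguish the threshold from nearby values, and the border can be very different there.

*Example* 7. Let $R$ consist of $\ell$ pairs and let $t=N$. The rows are the complements of the pairs, one empty row, and $N-\ell-1$ copies of $R$. Only the empty set is frequent, so $m=n+1$. If the threshold is lowered by just $\ell$ rows, the negative border consists of all $2^\ell$ codes.

We therefore never compute the border of a sample. In the example, the single set $R$ has deficit $\ell+1$, and it serves as a container until that scale is reached.

### 4.1 Separated Families

The deficit is monotone. Comparing the contributions of each row also shows that
$$\delta(U\cup V)+\delta(U\cap V)\le\delta(U)+\delta(V).\tag{1}$$

*Definition* 8. A family is *separated* if any two distinct members have a frequent intersection.

An infrequent set lies in at most one member of a separated family. Adding frequent sets to a separated family keeps it separated.

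LEMMA 9. *Let $\mathcal C$ be separated.*

(i) *At most $m$ members of $\mathcal C$ are infrequent.*

(ii) *At most $nm$ of the minimal sets not covered by $\mathcal C$ are infrequent.*

(iii) *Suppose that all members have deficit at most $d$, where $d\ge0$. Then there are at most $md$ rows $r$ such that, for some $Y\in\mathcal C$, the set $r\cap Y$ is infrequent and different from $Y$.*

PROOF. (i) Every infrequent member contains some $b\in Bd^-$, and each $b$ lies in at most one member.

(ii) Let $X$ be such a set, and choose $b\in Bd^-$ with $b\subseteq X$. If $b$ is not covered, then $X=b$. Otherwise $b$ lies in a unique member $Y$. For $x\in X\setminus Y$ the set $b\cup\{x\}$ is not covered, so it equals $X$. Each $b$ thus accounts for at most $n$ sets.

(iii) The set $r\cap Y$ contains some $b\in Bd^-$, and $b$ determines $Y$. The number of rows that contain $b$ but not $Y$ is $\delta(Y)-\delta(b)\le d$. □

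### 4.2 Sampling Inside a Container

Fix a set $Y$ with $0<\delta(Y)\le d$, a number $\eta$ with $0<\eta\le d$, and a positive integer $\lambda$. Put $\rho=\min(1,\lambda/d)$. The *trace* of a row $r\not\supseteq Y$ is $r\cap Y$. A *sample* is a multiset $S$ that includes the trace of each such row independently with probability $\rho$. For a multiset $T\subseteq S$ and a set $X\subseteq Y$, put
$$\delta_T(X)=\delta(Y)-\frac1\rho\,(\text{number of members of }T\text{ that contain }X).$$
Note that $\delta_T\ge\delta_S$. Writing $z^+=\max(z,0)$, we call $S$ *accurate* if
$$|\delta_S(X)^+-\delta(X)^+|\le\eta\qquad\text{for all }X\subseteq Y.$$
We call $X$ *plausible* if $\delta_S(X)\le\eta$. If $S$ is accurate, then frequent subsets of $Y$ are plausible, and plausible sets have deficit at most $2\eta$.

LEMMA 10. *A sample is accurate with probability at least $1-2^{n+1}\exp(-\lambda\eta^2/(3d^2))$.*

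PROOF. If $\rho=1$, then $\delta_S=\delta$. Otherwise $\rho d=\lambda$. Fix $X$, and put $\epsilon=\eta/d$ and $g=\delta(Y)-\delta(X)$. The number of members of $S$ that contain $X$ is binomial with mean $\rho g$. We apply Chernoff's bounds.

If $g\le d$, the mean is at most $\lambda$. The number is then within $\epsilon\lambda$ of its mean except with probability $2e^{-\epsilon^2\lambda/3}$, which gives $|\delta_S(X)-\delta(X)|\le\eta$. If $g>d$, then $\delta(X)<0$. The number is at least $(1-\epsilon)\lambda$ except with probability $e^{-\epsilon^2\lambda/2}$, which gives $\delta_S(X)\le\eta$. A union bound over $X$ finishes the proof. □

The sample can be far too large to store, but a small part of it suffices to extend one set. Order sets lexicographically: of two different sets, the larger one contains the first attribute on which they differ. A *table for $X$* is a multiset $T\subseteq S$ that includes the $(n+1)\lambda$ largest of the members of $S$ containing $X$, or all of them if there are fewer. A table with at most $(n+1)\lambda$ members can be collected in one pass.

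Suppose $\delta_T(X)\le\eta$. The *greedy extension* of $X$ with respect to $T$ goes through the attributes of $Y\setminus X$ in order, and adds each one whose addition keeps $\delta_T\le\eta$.

LEMMA 11. *Let $T$ be a table for $X$. Then $\delta_T(X)\le\eta$ if and only if $X$ is plausible. In that case the greedy extension $Z$ of $X$ with respect to $T$ is a maximal plausible subset of $Y$, and $\delta_T(U)=\delta_S(U)$ whenever $Z\subsetneq U\subseteq Y$.*

PROOF. If $\delta_T(X)\le\eta$, then $X$ is plausible because $\delta_T\ge\delta_S$. Conversely, let $X$ be plausible, and let $Z$ be its greedy extension with respect to $S$. This is a maximal plausible set.

Suppose that $r\in S$ contains $X$ and is larger than $Z$. Let $x\in r\setminus Z$ be the first attribute on which they differ. Then $r$ contains the set that was tried and rejected when $x$ was considered. A set that is not plausible lies in fewer than $\rho\,\delta(Y)\le\lambda$ members of $S$. So there are at most $n\lambda$ such $r$.

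Consequently $T$ includes all of them, and in particular all members of $S$ that properly contain $Z$. This gives $\delta_T(U)=\delta_S(U)$ for $U\supsetneq Z$. Moreover, $T$ includes either all copies of $Z$ in $S$ or at least $\lambda$ of them. In the first case $\delta_T(Z)=\delta_S(Z)$, and in the second $\delta_T(Z)\le d-\lambda/\rho\le0$. Thus $\delta_T\le\eta$ on all subsets of $Z$, including $X$.

So every step accepted with $S$ is accepted with $T$. Every step rejected with $S$ is rejected with $T$, and the two extensions coincide. □

## 5. THE CONTAINER ALGORITHM

The algorithm has two integer parameters: a guess $k\ge1$ for the size of the border, and a ratio $K\ge2$ between scales. Let $L$ be the least integer with $K^L>N$, and put
$$W=nk^2,\qquad d_j=\frac N{K^j},\qquad\eta_j=\frac{d_{j+1}}{4W},\qquad\gamma=\frac1{2LkK},$$
$$\theta=\lceil\ln(4L^2kN)\rceil,\qquad\lambda=48W^2K^2(n+1+\theta),\qquad u=\frac{2nW+\theta}\gamma.$$

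The algorithm keeps families $\mathcal C_0,\dots,\mathcal C_L$ of *containers*, and a family $\mathcal F$ of sets taken to be frequent. Containers of level $j$ will have deficit at most $d_j$. Each container $V$ of positive level has an integer *weight* $w(V)$. Samples for a container of level $j$ are drawn with $d=d_j$ and $\eta=\eta_j$.

A set is *covered at level $j$* if $\mathcal C_j\cup\mathcal F$ covers it. For $j<L$, a row $r$ is *active for* $Y\in\mathcal C_j$ if $r\not\supseteq Y$ and $r\cap Y$ is not covered at level $j+1$.

We first give the subroutine that creates a container.

**Algorithm Advance$(j,Y,X,T)$.** Given $Y\in\mathcal C_j$, a set $X\subseteq Y$, and a table $T$ for $X$, cover $X$ at level $j+1$ if it is plausible.

1. If $X$ is covered at level $j+1$, or if $\delta_T(X)>\eta_j$, return.
2. Let $Z$ be the greedy extension of $X$ with respect to $T$. Set $U:=Z$ and $w:=1$.
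3. While some $V\in\mathcal C_{j+1}$ satisfies $V\subseteq Y$ and
$$\delta_T(U\cup V)\le\bigl(4(w+w(V))-3\bigr)\eta_j,$$
remove $V$ from $\mathcal C_{j+1}$ and set $U:=U\cup V$ and $w:=w+w(V)$.
4. Insert $U$ into $\mathcal C_{j+1}$ with weight $w$.

The main algorithm runs in phases. In phase $i$, a level $j<L$ is *sampling* if $i<2j$, *dualizing* if $i=2j$, and *idle* if $i>2j$. A sampling level reduces the number of its active rows. By the time it dualizes, the sampled traces of these rows fit in memory.

**Algorithm Containers$(k,K)$.** Given a relation and a threshold, output the border or report failure.

1. Set $\mathcal C_0:=\{R\}$. All other families are empty.
2. For $i=0,1,\dots,2L-2$:

   (a) *First pass.* Compute the deficit of every container. For each container on a sampling level, draw $u$ of its active rows, if it has any, independently and uniformly by reservoir sampling. Their traces are its *seeds*.

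   (b) Move all frequent containers to $\mathcal F$.

   (c) *Second pass.* Draw a fresh sample $S_Y$ for each container $Y$ on a sampling or dualizing level. On a sampling level, store only a table of at most $(n+1)\lambda$ members for each seed of $Y$. On a dualizing level, store only the multiset $T_Y$ of members of $S_Y$ that are not covered at the next level.

   (d) For $j=L-1$ down to $0$, and for each $Y\in\mathcal C_j$:

   - If level $j$ is sampling, call Advance for each seed of $Y$ with its table.
   - If level $j$ is dualizing, list the minimal subsets $X$ of $Y$ not covered at level $j+1$. As soon as one has $\delta_{T_Y}(X)\le\eta_j$, call Advance$(j,Y,X,T_Y)$ and begin a new listing. Stop when a listing ends without such a set.

   (e) For every $j$, add to $\mathcal F$ the intersections of all pairs of distinct members of $\mathcal C_j$.
3. Let $\mathcal M$ consist of the maximal members of $\mathcal C_L\cup\mathcal F$, and list the minimal sets not covered by $\mathcal M$. In one more pass, check that the former sets are frequent and the latter infrequent. If so, output the two families. Otherwise fail.

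The algorithm also fails as soon as it exceeds one of four *limits*: $W$ insertions into a level during the whole run, $k$ containers on a level just after Step 2(b), $4Lk\lambda$ members of some $T_Y$, or $nk+1$ sets in a listing.

The calls on a dualizing level are legitimate. Covered sets stay covered, since a container leaves its level only by moving to $\mathcal F$ or by being merged into a superset. So if $X$ is not covered at level $j+1$, then $T_Y$ includes every member of $S_Y$ that contains $X$, and is a table for $X$.

### 5.1 The Correctness of the Algorithm

Any output is correct, by the check in Step 3. We must show that failure is unlikely when $k\ge m$, which we assume throughout this subsection. We analyze the run without the limits and show that they are not exceeded.

LEMMA 12. *As long as all samples are accurate, the following hold outside the calls of Advance.*

(i) *All members of $\mathcal F$ are frequent, each $\mathcal C_j$ is separated, and each member of $\mathcal C_{j+1}$ lies in a member of $\mathcal C_j$.*

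(ii) *Each $V\in\mathcal C_{j+1}$ has $\delta(V)\le(4w(V)-2)\eta_j$.*

(iii) *At most $nm^2$ insertions have been made into each level, and each $Y\in\mathcal C_j$ has $\delta(Y)\le d_j$.*

PROOF. The claims hold initially, since $\delta(R)\le N=d_0$. Step 2(b) preserves them, because a superset of an infrequent container is infrequent and is not moved. Step 2(e) adds only frequent sets, by separation.

Consider a call Advance$(j,Y,X,T)$ that makes an insertion, and write $\eta=\eta_j$ and $S=S_Y$. The levels are treated in decreasing order, so $\mathcal C_j$ has not changed since Step 2(b). In particular $0<\delta(Y)\le d_j$, and Lemma 11 applies. The new container lies in $Y$.

*Deficits.* The set $Z$ is plausible, so $\delta(Z)\le2\eta$. A merge that produces weight $w'$ has $\delta_S(U\cup V)\le\delta_T(U\cup V)\le(4w'-3)\eta$. By accuracy, $\delta(U\cup V)\le(4w'-2)\eta$. This proves (ii).

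*Separation.* Suppose that after Step 3 of Advance some remaining $V\in\mathcal C_{j+1}$ has $U\cap V$ infrequent. A member of $\mathcal C_j$ that contains $V$ has an infrequent intersection with $Y$, so it equals $Y$. Hence $V\subseteq Y$. Put $w'=w+w(V)$. By (1),
$$\delta(U\cup V)<\delta(U)+\delta(V)\le(4w'-4)\eta,$$
and so $\delta_S(U\cup V)\le(4w'-3)\eta$. If $U\cup V\ne Z$, then $\delta_T(U\cup V)=\delta_S(U\cup V)$ by Lemma 11. If $U\cup V=Z$, then $\delta_T(U\cup V)\le\eta$. In both cases $V$ passes the test for merging, a contradiction. This proves (i).

*Insertions.* Fix a level and a set $b\in Bd^-$. At any time at most one container of that level contains $b$, and it can leave only by being merged into a superset. So the containers of that level that ever contain $b$ form a chain of nonempty sets. It follows that at most $n|Bd^-|$ infrequent sets are ever containers of a given level.

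In an insertion into level $j+1$, the set $Z$ is uncovered at that level before the call and covered from then on. If $Z$ is infrequent, the inserted container is infrequent and has not been on that level before. This happens at most $n|Bd^-|$ times.

If $Z$ is frequent, choose $M\in MTh$ containing it. The set $M\cap Y$ is frequent, hence plausible, so $Z=M\cap Y$ by the maximality of $Z$. There are at most $|MTh|\cdot n|Bd^-|$ sets of this form, and each occurs at most once.

The total is at most $n|Bd^-|(|MTh|+1)\le nm^2\le W$. A weight never exceeds the number of insertions, so (ii) gives $\delta(V)\le4W\eta_j=d_{j+1}$. □

Call a run *good* if it satisfies the following conditions in every phase.

(G1) All samples are accurate.

(G2) Let $Y$ be an infrequent container on a sampling level, with $a$ active rows in the first pass. Let $\mathcal F_1$ be the value of $\mathcal F$ after Step 2(b). For every family $\mathcal G$ of at most $W$ subsets of $R$, if $\mathcal G\cup\mathcal F_1$ covers all frequent seeds of $Y$, then at most $\gamma a$ of those rows have a frequent trace that it does not cover.

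(G3) Every $T_Y$ has at most $4Lk\lambda$ members.

Let $a_j(i)$ be the number of rows that, at the start of phase $i$, are active for some infrequent container of level $j$. The next lemma shows that all levels make progress at the same time.

LEMMA 13. *Let $j<L$ and $i\le2j$. If the run is good before phase $i$, then*
$$a_j(i)\le2(j+1)\,kN\,K^{j-i}.$$

PROOF. The case $i=0$ is trivial. Let $i<2j$, and suppose the run is good through phase $i$. We claim that
$$a_j(i+1)\le kd_j+a'+k\gamma\,a_j(i),\tag{2}$$
where $a'=a_{j-1}(i)$ if $i\le2j-2$, and $a'=0$ if $i=2j-1$.

Let $r$ be active for an infrequent $Y'\in\mathcal C_j$ at the start of phase $i+1$, and put $X=r\cap Y'$. Then $X\ne Y'$, and $X$ has not yet been covered at level $j+1$. In particular $\mathcal F$ does not cover it. There are three cases.

*Case 1: $X$ is infrequent.* By Lemmas 9(iii) and 12, there are at most $kd_j$ such rows.

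*Case 2: $X$ is frequent and was not covered at level $j$ at the start of phase $i$.* Then $Y'$ was inserted during phase $i$. So level $j-1$ was not idle, which means $i\le2j-2$. Also $Y'\subseteq Y$ for an infrequent $Y$ that was in $\mathcal C_{j-1}$ at the start of the phase. We have $r\not\supseteq Y$, and $r\cap Y\supseteq X$ was then not covered at level $j$. Thus $r$ was active for $Y$. There are at most $a'$ such rows.

*Case 3: $X$ is frequent and was covered at level $j$ at the start of phase $i$.* Then $X\subseteq V$ for a set $V$ that was in $\mathcal C_j$ at that time. This $V$ is infrequent, since otherwise it would have moved to $\mathcal F$. At the end of the phase it lies in some $V'\in\mathcal C_j$. If $V'\ne Y'$, then Step 2(e) would have put $V'\cap Y'\supseteq X$ into $\mathcal F$. So $V\subseteq Y'$, and $r\cap V=X$. As $X$ is frequent, $X\ne V$. Hence $r$ was active for $V$ in phase $i$, with trace $X$.

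Let $\mathcal G$ be the value of $\mathcal C_{j+1}$ at the end of phase $i$. It has at most $W$ members. Every frequent seed of $V$ is plausible, so after its call of Advance it is covered by $\mathcal G\cup\mathcal F_1$. The frequent trace $X$ is not covered by this family. By (G2), there are at most $\gamma a_j(i)$ such rows for each $V$. By Lemma 9(i), there are at most $k$ choices of $V$.

This proves (2). Now put $z=kNK^{j-i-1}$ and use induction on $i$. Since $i+1\le2j$, we have $kd_j\le z$. The hypothesis for level $j-1$ gives $a'\le2jz$. The hypothesis for level $j$ gives $k\gamma\,a_j(i)\le(j+1)z/L\le z$. The sum is at most $2(j+1)z$. □

LEMMA 14. *A run is good with probability at least $1-1/N$.*

PROOF. Fix a phase and an infrequent container $Y$ of level $j$, and condition on a good history before that phase. We show that each condition fails for $Y$ with probability at most $e^{-\theta}$.

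For (G1), apply Lemma 10 with $\eta_j/d_j=1/(4WK)$.

For (G2), note that $\mathcal F_1$ does not depend on the seeds. Fix a family $\mathcal G$ such that $\mathcal G\cup\mathcal F_1$ leaves uncovered the frequent traces of more than $\gamma a$ active rows. The probability that none of these rows is drawn is at most $e^{-\gamma u}$. There are at most $(2^n+1)^W\le e^{2nW}$ families, and $\gamma u=2nW+\theta$.

For (G3), the members of $T_Y$ come from rows that were active for $Y$ at the start of phase $2j$. By Lemma 13 there are at most $2Lkd_j$ such rows. So $|T_Y|$ is binomial with mean at most $2Lk\lambda$, and it exceeds $4Lk\lambda$ with probability at most $e^{-2Lk\lambda/3}\le e^{-\theta}$.

There are fewer than $2L$ phases and $L$ levels $j<L$. Each level has at most $k$ infrequent containers, and two conditions apply to each. The total probability is at most $4L^2ke^{-\theta}\le1/N$. □

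LEMMA 15. *A good run exceeds none of the limits and outputs the border.*

PROOF. The first three limits are respected by Lemma 12(iii), Lemma 9(i), and (G3). A set that is listed in Step 2(d) and rejected is not plausible, by Lemma 11, and hence is infrequent. It is also a minimal set not covered by the separated family $\mathcal C_{j+1}\cup\mathcal F$. By Lemma 9(ii), such a listing produces at most $nm+1$ sets. Every call of Advance on a dualizing level makes an insertion, so the step terminates.

We show by induction on $j$ that after phase $2j$ all frequent sets are covered at level $j+1$. Let $X$ be frequent. At the start of that phase it is covered at level $j$: by $R$ if $j=0$, and by the hypothesis otherwise. After Step 2(b), it is covered by $\mathcal F$, in which case we are done, or it lies in some $Y\in\mathcal C_j$. Suppose $X$ were uncovered at level $j+1$ during the last listing for $Y$. A minimal uncovered subset of $X$ would be frequent, hence plausible, and would have been accepted. This is a contradiction.

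So in Step 3 the family $\mathcal C_L\cup\mathcal F$ covers all frequent sets. Its members are frequent, because deficits are integers and $d_L<1$. Therefore $\mathcal M=MTh$, the final listing is $Bd^-$, and the check succeeds. □

### 5.2 The Complexity of the Algorithm

THEOREM 16. *Algorithm Containers$(k,K)$ makes at most $4L-1$ passes, where $L=\lfloor\log_KN\rfloor+1$, and uses $K^3\,\mathrm{poly}(n,k,\log N)$ bits of memory. Its output is never wrong. If $k\ge m$, it fails with probability at most $1/N$.*

PROOF. There are $2L-1$ phases of two passes each, and one final pass. By the limits, each level has at most $W$ containers, so $\mathcal F$ has $O(L^2W^2)$ members. A phase stores at most $LWu$ seeds, at most $Lku$ tables of at most $(n+1)\lambda$ traces each, and at most $k$ multisets $T_Y$. The memory bound follows, as $u$ is linear and $\lambda$ quadratic in $K$. The last claim follows from Lemmas 14 and 15. □

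It remains to dispense with the guess $k$.

PROOF OF THEOREM 2. We use runs with $K=k$. For some integer constant $c\ge1$, such a run uses memory $k^c\,\mathrm{poly}(n,\log N)$. Apart from the listings, it takes time $Nk^c\,\mathrm{poly}(n,\log N)$.

Let $k_0=\lceil N^{1/(cp)}\rceil\ge2$ and $k_{i+1}=k_i^2$. Try $k=k_0,k_1,\dots$ until a run succeeds. If $k_i>N$ is reached, read the relation into memory instead and apply Dualize and Advance [Gunopulos et al. 2003].

A run with $k_i\le N$ has $L\le2\log_{k_i}N\le2cp/2^i$. So the total number of passes is at most $16cp+1$.

With probability at least $1-1/N$, the process ends no later than the first $k_i\ge m$, and the run with that value, if it takes place, is good. All values used are then at most $\max(k_0,m^2)$, and $k_0^c\le2^cN^{1/p}$. This gives the bounds on memory and on the time outside the listings. It includes the case in which the relation is read into memory, since then $N<k_i$.

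Finally, the number of listings and their input and output sizes are $\mathrm{poly}(n,m,\log N)$. For runs with $k<m$ this follows from the limits. For the good run with $k\ge m$ it follows from Lemmas 9 and 12(iii), whose bounds involve $m$ and not $k$. □

COROLLARY 17. *With memory $\mathrm{poly}(n,m,\log N)$, the worst-case number of passes for Problem 1, as a function of $N$, is $\Theta(\log N/\log\log N)$. For fixed $0<\varepsilon\le1$ and memory $N^\varepsilon\,\mathrm{poly}(n,m,\log N)$, it is $\Theta(1/\varepsilon)$.*

PROOF. For the upper bounds, take $p=\lceil\log N/\log\log N\rceil$ and $p=\lceil1/\varepsilon\rceil$ in Theorem 2. The lower bounds follow from Theorem 5, since on its relations $\mathrm{poly}(n,m,\log N)$ is polylogarithmic in $N$. □

The algorithm also applies when the rows are divided among several sites. Counts, uniform draws, and tables for the whole relation can be assembled from those of the parts. So a coordinator obtains the border in $O(p)$ rounds, exchanging $N^{1/p}\,\mathrm{poly}(n,m,\log N)$ bits with each site.

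## 6. APPLYING THE METHOD TO OTHER LANGUAGES

### 6.1 Lattices

Let $\mathcal L$ be a family of subsets of $R$ that contains $R$ and is closed under intersection. Every finite lattice can be presented in this way. Call the members of $\mathcal L$ *closed*, and let $\mathrm{cl}(X)$ be the least closed superset of $X$. Suppose that both the patterns and the rows are closed. Examples are sets of items under a taxonomy, and conjunctions of interval conditions on discretized attributes. We now take $MTh$, $Bd^-$, and $m$ inside $\mathcal L$.

THEOREM 18. *If $\mathrm{cl}$ is computable in space polynomial in $n$, then the bounds of Theorem 2 on passes and memory hold for $\mathcal L$.*

PROOF. In Advance, replace $U\cup V$ by $\mathrm{cl}(U\cup V)$. In all listings, list the minimal uncovered closed sets. Exhaustive search does this in polynomial space, and it also handles a relation that has been read into memory.

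If $Y$ is closed, then so are all its traces. Hence $\delta$, $\delta_S$, and $\delta_T$ do not change when a subset of $Y$ is replaced by its closure. In particular a maximal plausible set is closed. So all containers and all members of $\mathcal F$ are closed, and the estimates in Lemma 12 are unaffected. In the proof of Lemma 9(ii), we get $X=b$ or $X=\mathrm{cl}(b\cup\{x\})$, which gives the same count.

The other arguments use three facts about the border. Every infrequent closed set contains a member of $Bd^-$, every frequent closed set lies in a member of $MTh$, and members of $Bd^-$ are nonempty. All three remain true. □

### 6.2 Sequential Patterns

Now let rows and patterns be words over an alphabet of $n$ letters. A row supports a pattern if it contains the pattern as a subsequence [Agrawal and Srikant 1995]. The border is taken in the subsequence order, which is not a lattice. Here nearly linear memory is needed even with polylogarithmically many passes.

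In *pointer chasing*, Alice and Bob hold functions $f_A$ and $f_B$ from $\{1,\dots,q\}$ to itself. Let $f_j$ be $f_A$ for odd $j$ and $f_B$ for even $j$, and put $z_0=1$ and $z_j=f_j(z_{j-1})$. A protocol with $h-1$ messages, the first sent by Alice, needs $\Omega(q/h)$ bits to compute the parity of $z_h$ with error at most $1/3$ [Mao et al. 2024, Corollary 1.3]. This sharpens a bound of Nisan and Wigderson [1993].

THEOREM 19. *For every $p$ and infinitely many $N$, a $p$-pass algorithm that finds the maximal frequent subsequences of $N$ words needs $\Omega(N/(p^3\log N))$ bits of memory. This holds with $n=O(p\log N)$, words of length at most $n^2$, and $m\le n^2+n+1$.*

PROOF. Use the blocks of Section 3 as the alphabet, with $h=2p+1$ and arbitrary $\ell$. Let $\omega$ list the letters once each, block by block and pair by pair. We identify subsequences of $\omega$ with sets.

Let $E_1,\dots,E_g$ be nonempty sets of letters, each lying entirely before the next in $\omega$. Let $\omega_i$ be $\omega$ with the letters of $E_i$ deleted. Then a subsequence $X$ of $\omega$ is a subsequence of $\omega_1\cdots\omega_g$ if and only if it misses some $E_i$. Indeed, if it misses $E_i$, it fits in $\omega_i$. Otherwise pick a letter of $X$ in each $E_i$. An embedding would send the $i$th of these letters into a factor $\omega_{\phi(i)}$, with $\phi$ nondecreasing and $\phi(i)\ne i$ for all $i$. But a nondecreasing map of $\{1,\dots,g\}$ to itself has a fixed point.

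Take $\omega$ as a row. Add one row for each triple $(j,v,y)$ with $1\le j\le h$, $1\le v\le q$, and $y\in B_j\setminus c_j(f_j(v))$, using only $v=z_0$ when $j=1$. This row is the word $\omega_1\cdots\omega_g$ for the following sets: the pairs in blocks $1,\dots,j-2$, the singletons of $c_{j-1}(v)$ if $j>1$, and $\{y\}$. Then $q\le N\le1+hq\ell$. Let $t=N$.

Put $P_j=c_j(z_j)$. For a subsequence $X\ne P$ of $\omega$, let $i$ be least with $X\cap B_i\ne P_i$.

If $X$ contains some $y\in B_i\setminus P_i$, then it contains $P_{<i}\cup\{y\}$. The row $(i,z_{i-1},y)$ does not support this set, so $X$ is infrequent.

Otherwise $X\cap B_i\subsetneq P_i$. Then $X$ misses a pair of $B_i$, so all rows with $j>i$ support it. A row with $j\le i$ could fail to support it only if $v=z_{j-1}$, and then $y\notin X$. So $X$ is frequent. The same reasoning shows that $P$ is frequent.

Hence every maximal frequent word is $P$ or one of the $h\ell$ sets $P_{<i}\cup(P_i\setminus\{x\})\cup B_{>i}$ with $x\in P_i$. Every minimal infrequent word is one of the $h\ell$ sets $P_{<i}\cup\{y\}$, or a word of two letters that is not a subsequence of $\omega$. So $m\le n^2+n+1$.

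The output determines $P$, the only frequent word that meets every pair, and hence it determines $z_h$. Alice can produce $\omega$ and the rows with odd $j$, and Bob the others. They simulate $p$ passes with $2p-1$ messages, and Bob then announces the parity. The memory is therefore $\Omega(q/p^2)=\Omega(N/(p^3\log N))$. □

## 7. RELATED WORK

Borders and their connection with transversals are due to Mannila and Toivonen [1997]. Our dualizing step is the loop of Dualize and Advance [Gunopulos et al. 2003], run on containers. Lemma 9(ii) takes the place of Lemma 28 of that article, whose proof needs the known sets to be frequent. Boros et al. [2003] proved that $MTh$ cannot be generated in time polynomial in the input and $|MTh|$ unless P = NP. Theorem 6 is an unconditional counterpart for memory. For $t=1$, computing $Bd^-$ is transversal enumeration. So the running time in Theorem 2 cannot be made polynomial under the Exponential Time Hypothesis [Kobayashi et al. 2026].

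Toivonen [1996] introduced the use of a sample with a lowered threshold, followed by a check of the negative border. Step 3 of our algorithm is such a check. Partition [Savasere et al. 1995] stores the sets that are frequent in some part of the data. FP-growth [Han et al. 2000] stores a compressed copy of the relation, and lossy counting [Manku and Motwani 2002] gives approximate answers in one pass. None of these has a memory bound polynomial in the border, and by Theorem 5 no exact algorithm with a constant number of passes can have one. Liberty et al. [2016] showed that sampling is essentially optimal for estimating the frequencies of itemsets. Their bounds concern a single summary and do not involve the border. We know of no earlier algorithm for general thresholds that combines polylogarithmically many passes in $N$ with memory $\mathrm{poly}(n,m,\log N)$.

The closest earlier algorithm is that of Das Sarma et al. [2009] for skylines, which covers the case $t=1$. It finds the maximal rows in $O(\log N)$ passes with memory close to the output size, by sampling undominated rows and replacing them with rows that dominate them. Our seeds follow this idea, which is related to the method of Clarkson [1995]. The proof of (G2) is the counting argument of Blumer et al. [1987]. For large $t$, the maximal frequent sets are no longer rows, and a sample does not decide which sets are frequent. Containers, merging, and the simultaneous treatment of scales address this difficulty. Trade-offs of the form $N^{1/p}$ go back to the work of Munro and Paterson [1980] on selection.

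Lower bounds on rounds of queries in the style of Theorem 4 are known in learning theory [Bshouty 1997], and we include the proof only for comparison. The reduction in Theorem 5 follows the pattern that Chakrabarti and Wirth [2016] used for set cover, with the added requirement that the border stay small. Buzzega et al. [2025] encode clauses by words to show that maximal common subsequences are hard to enumerate. The rows in Theorem 19 use a similar device.

## 8. DISCUSSION

We have determined, up to a constant factor, how many passes are needed to find all maximal frequent sets when memory depends polynomially on the border. The answer is governed by the number of rows and the available memory, as it is for finding a median. Reaching it requires more than Is-interesting queries. It can be reached for all lattices, but not for sequences.

The result is a worst-case bound. The polynomial factors in Theorem 16 are large, and we make no claim about the practical performance of the algorithm as stated. It would be useful to know whether memory nearly linear in $m$ is possible.

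The exact exponent for a given number of passes also remains open. When a bound on $m$ is known, Theorem 16 gives about $N^{12/p}$ for $p$ passes, against the lower bound $N^{1/p}$. Finally, we do not know whether few passes suffice for algorithms that only count the supports of candidate sets, which is how most practical methods read the data.
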